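# On the Recovery of the Persistent-Idle Load Distribution Policy from a Large Backlog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the *Persistent-Idle* (PI) policy, a dispatcher feeds one server until another reports that it has run out of work. The policy is built to prevent starvation, and it is known to be stable at every subcritical load. We ask whether it prevents starvation while a large backlog is being cleared.

We answer this on the fluid scale, for PI and its batch-splitting variant, with heterogeneous servers and any subcritical arrival rate that differs from each individual service rate. If every server is needed to carry the arrivals, PI clears every backlog in asymptotically optimal time. Otherwise, for Lebesgue almost every backlog, it confines the arrivals to an inclusion-minimal set of servers able to carry them, and these servers run out of work while all others are still backlogged. We also find the exact worst-case ratio of the clearing time to the optimal one. For $n$ identical servers and an arrival rate $r$ times the service rate, $1<r<n-1$, the exceptional backlogs have full upper box dimension exactly when $r$ is an integer greater than 2. For four identical servers at load $1/2$, with the Last-Idle server initially empty, they form a cone over the Rauzy gasket.

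***Keywords:*** Parallel Server Model; Load Balancing; Persistent-Idle; Fluid Limit; Rauzy Gasket

## 1 Introduction

The Persistent-Idle (PI) policy of Atar, Keslassy, Mendelson, Orda and Vargaftik [1] routes jobs to $n$ parallel servers using idleness reports alone. The dispatcher uses an idle server when there is one, and otherwise keeps its previous choice. In [2], the same authors proved that PI and its variant PI-Split are stable under batch arrivals and random service capacities whenever the arrival rate $\lambda$ is below the sum of the service rates $\mu_i$. Their proof bounds the expected time to reach a finite set by a quadratic function of the initial queue lengths.

In this paper, we study how PI gets back from a large backlog. The policy lets queues become very unequal, on the grounds that it is enough to keep the servers busy. Whether it succeeds determines how long the recovery takes.

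Our main result assumes $\lambda\ne\mu_i$ for all $i$ and concerns the fluid scale. From almost every backlog, no capacity is lost until the servers of some set $S$ empty simultaneously. This set has total rate above $\lambda$, and *none of its proper subsets does*. For identical servers it has exactly $\lfloor\lambda/\mu_1\rfloor+1$ members, although the dispatcher knows none of the rates. Thus starvation is avoided either for all backlogs or for almost none, depending on the load. We then determine the worst-case slowdown and study the size of the set of exceptional backlogs.

The difficulty is that the fluid path typically changes its target server infinitely often in finite time. Sampled at these changes, it is a multidimensional continued fraction algorithm with real parameters. For two servers it is the water tank automaton of [3], and at critical load it is the switched arrival system of [4].

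For identical servers and $\lambda=2\mu_1$, the sampled path is the *fully subtractive algorithm*. In this case our key lemma is the theorem of Meester and Nowicki [5] and of Kraaikamp and Meester [6], which was extended to other integer algorithms in [7, 8]. In three variables the exceptional set of that algorithm is the Rauzy gasket [9]. Its Hausdorff dimension is below 2 [10] and lies between $1.5$ and $1.7415$ [11, 12]; see [13] for higher dimensions. These results concern unimodular integer matrices. To our knowledge, neither the extension to real and unequal rates, nor the jump to full box dimension at $\lambda/\mu_1=3,4,\ldots$, nor the connection with load balancing has appeared before.

Section 2 describes the model and its fluid limits. Section 3 states and proves the results. Section 4 gives examples, and the Appendix proves two lemmas on fluid limits.

## 2 Model

### 2.1 PI and PI-Split

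**Arrivals and service.** We use the model of [2], with $n\ge2$. In slot $t\ge1$, a batch of $a(t)$ jobs arrives, $a_i(t)$ of them are routed to server $i$, and
$$Q_i(t)=[Q_i(t-1)+a_i(t)-s_i(t)]^+ .$$
The sequences $a,s_1,\ldots,s_n$ are independent. Each is i.i.d. and integer valued, and their means are $\lambda,\mu_1,\ldots,\mu_n$. As in [2], $\mathbb P(a(1)=0)>0$ and $1\le s_i(t)\le s_{max}$.

**Routing.** Let $I(t)=\{i:Q_i(t)=0\}$, and let $LI(t)$ denote the Last-Idle server. If $I(t-1)$ is empty, then $LI(t)=LI(t-1)$ and this server receives the whole batch. Otherwise $LI(t)$ is drawn uniformly from $I(t-1)$. In that case PI sends the batch to $LI(t)$, whereas PI-Split divides it among $I(t-1)$ by a fixed, possibly randomized, function of the queue lengths and the batch size. All our results hold for both policies.

**Notation.** For $x\in\mathbb R^n$ and $S\subset[n]$, write $x(S)=\sum_{i\in S}x_i$. Let $|x|$ be the $\ell^1$ norm, $\mu=(\mu_1,\ldots,\mu_n)$ and $\mu_{min}=\min_i\mu_i$. Throughout, we assume
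$$0<\lambda<|\mu|,\qquad \lambda\ne\mu_i\ \text{ for all } i. \tag{1}$$
A set $S$ is *sufficient* if $\mu(S)>\lambda$ and *critical* if $\mu(S)=\lambda$. It is *minimal* if it is sufficient and none of its proper subsets is. Server $i$ is *dominant* if $\mu_i>\lambda$. The letters $c,C$ denote positive constants that depend only on $\lambda$ and $\mu$.

**Backlogs and clearing time.** A sequence of systems *starts from* $(x,l)\in[0,\infty)^n\times[n]$ if its initial states are deterministic, $Q^N(0)/N\to x$ and $LI^N(0)=l$. The clearing time is $\tau^N=\min\{t\ge0:Q^N(t)=0\}$. Our benchmark is
$$T^*(x)=\max\Big\{\frac{|x|}{|\mu|-\lambda},\ \max_i\frac{x_i}{\mu_i}\Big\}.$$
On the fluid scale no routing rule is faster than $T^*(x)$. A dispatcher that knows $x$ and the rates attains it by sending fixed fractions $p_i$ of the arrivals to the servers, with $\lambda p_i\le\mu_i-x_i/T^*(x)$.

### 2.2 The fluid model

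**Fluid paths.** A *fluid path from* $(x,l)$ is a triple $(q,b,w)$ of Lipschitz functions $[0,\infty)\to[0,\infty)^n$. They represent queue lengths, cumulative routed work and cumulative lost capacity, and they satisfy the following.

* **(F1)** $q(t)=x+b(t)-\mu t+w(t)$ and $|b(t)|=\lambda t$. The functions $b_i,w_i$ are nondecreasing and vanish at 0, and $w_i$ is constant on intervals where $q_i>0$.
* **(F2)** Suppose that $t_1\le t<t_2$, $q_i>0$ on $[t_1,t_2]$ and $b_i(t_2)>b_i(t)$. Then $w$ and all $b_j$, $j\ne i$, are constant on $[t_1,t]$. If $t_1=0$, then also $i=l$.

By (F2), a server $i\neq l$ with $x_i>0$ receives nothing until it empties. Moreover, if $q_j(t_0)=0$, then the path restarted at $t_0$ is a fluid path from $(q(t_0),j)$. Indeed, if a queue that is nonempty at $t_0$ received fluid before emptying, then $w$ and $b_j$ would be constant just after $t_0$, and $q_j$ would become negative.

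**The core.** Let $\theta$ be the first time at which the empty queues form a sufficient set. We call this set the *core* of the path.

**Lemma 2.1.** *Every fluid path has $\theta<\infty$, and*
$$\begin{aligned}w(t)&=0,\quad |q(t)|=|x|-(|\mu|-\lambda)t, && t\le\theta,\\ q_i(t)&=[q_i(\theta)-\mu_i(t-\theta)]^+, && t\ge\theta .\end{aligned} \tag{2}$$
*In particular, $q$ first vanishes at $T=\theta+\max_i q_i(\theta)/\mu_i$.*

**Lemma 2.2.** *Consider a sequence that starts from $(x,l)$, with all systems driven by the same $a,s_1,\ldots,s_n$.*

*(i) Almost surely, every subsequence of $Q^N(\lfloor N\cdot\rfloor)/N$ has a further subsequence that converges, uniformly on compacts, to the component $q$ of a fluid path from $(x,l)$.*

*(ii) If all fluid paths from $(x,l)$ have $T\le t_0$, then $\limsup\mathbb E[\tau^N]/N\le t_0$. If all have $T=t_0$, then $\tau^N/N\to t_0$ in $L^1$.*

Both lemmas are proved in the Appendix.

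**Steps and itineraries.** Let $v_l=\lambda e_l-\mu$ and
$$\mathcal A_l=\{x: x_l=0,\ x_i>0\text{ for all }i\ne l\}.$$
Suppose that $x\in(0,\infty)^n$, or that $x\in\mathcal A_l$ and $l$ is not dominant. Every fluid path from $(x,l)$ then equals $x+tv_l$ until the first positive time at which a queue is empty. We call this a *step*. From $x\in\mathcal A_l$, it leads to
$$x_i'=x_i-\mu_i\Delta\quad(i\ne l),\qquad x_l'=(\lambda-\mu_l)\Delta,\qquad \Delta=\min_{i\ne l}x_i/\mu_i. \tag{3}$$
If a single index $j$ attains the minimum, the new state is $(x',j)$, with $x'\in\mathcal A_j$. Otherwise there is a *tie*. Iterating (3) gives states $(x^k,l_k)$, and we call $(l_0,l_1,\ldots)$ the *itinerary*. We stop at a tie, or when $l_k$ is dominant. In the latter case the core is $\{l_k\}$.

## 3 Main results

### 3.1 Overview

The map (3) is the fluid counterpart of the sampled chain in [2]. Drift estimates show that the queues vanish, but they do not tell which ones vanish first.

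We instead start (3) from independent exponential coordinates. Given the itinerary so far, the coordinates remain independent exponentials, and their rates evolve as a reinforced urn. Tracking conditional laws through a dual vector of weights goes back to Kerckhoff [14]; see also [13].

The feature particular to PI is that the normalized weights $z$ satisfy $0\le z_i\le1$ and $\sum_i\mu_iz_i=\lambda$, the constraints on a vector of server utilizations. Hence the servers of non-negligible weight have total rate at least $\lambda$. This gives a minimal set repeated chances, each bounded away from zero, to capture the rest of the itinerary.

### 3.2 Recovery from a generic backlog

**Theorem 3.1.** *Assume (1) and fix $l$. For Lebesgue almost every $x\in(0,\infty)^n$:*

*(i) All fluid paths from $(x,l)$ have the same component $q$, and their core is minimal.*

*(ii) For every sequence that starts from $(x,l)$, $Q^N(\lfloor N\cdot\rfloor)/N\to q$ in probability, uniformly on compacts, and $\tau^N/N\to T(x,l)$ in $L^1$. Here $T(x,l)$ is the time $T$ of Lemma 2.1.*

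*Moreover, every minimal set is the core for a nonempty open set of $x$.*

*Proof.* We begin with three observations.

**Infinite itineraries.** Suppose that the itinerary is infinite, and let $S_\infty$ be the set of servers that appear infinitely often. During the steps at most one queue is empty, and it is not dominant. Thus the step times increase to some $t_\infty\le\theta$, at which all queues in $S_\infty$ are empty. Shortly before $t_\infty$, their total is positive and has slope $\lambda-\mu(S_\infty)$. Therefore
$$S_\infty\text{ is sufficient, and }t_\infty=\theta. \tag{4}$$

**Traps.** Let $M$ be minimal, $j\in M$ and $x\in\mathcal A_j$. Put $t_0=x(M)/(\mu(M)-\lambda)$, and suppose that $t_0\le x_i/\mu_i$ for all $i\notin M$. Then every fluid path from $(x,j)$ has
$$\theta=t_0\quad\text{and core}\quad M\cup\{i\notin M:x_i/\mu_i=t_0\}. \tag{5}$$
Indeed, before $t_0$ the servers outside $M$ are nonempty and receive nothing. The total in $M$ is therefore $(\mu(M)-\lambda)(t_0-t)$ for $t\le\theta\wedge t_0$. If $\theta<t_0$, the core would be a proper subset of $M$, contrary to minimality. This proves (5). In particular, the core is $M$ on the *trap*
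$$U(M,j)=\Big\{x\in\mathcal A_j:\ \frac{x(M)}{\mu(M)-\lambda}<\frac{x_i}{\mu_i}\ \text{ for all }i\notin M\Big\}.$$

**The first step.** For $U\subset\mathcal A_j$, the points $x\in(0,\infty)^n$ for which the step from $(x,l)$ ends in $U$ form the set
$$\widehat U=(0,\infty)^n\cap\{x'-tv_l:\ x'\in U,\ t>0\}. \tag{6}$$
If $U$ is null in $\mathcal A_j$, then $\widehat U$ is null. If $U$ is relatively open and convex, then $\widehat U$ is open and convex, since $(v_l)_j\ne0$. Ties in the first step occur only on finitely many hyperplanes.

The main work is in the next lemma, whose proof follows that of the theorem.

**Lemma 3.2.** *Let $l_0$ be non-dominant. For almost every $x^0\in\mathcal A_{l_0}$, no tie occurs, and $x^k\in U(M,l_k)$ for some $k$ and some minimal $M\ni l_k$.*

By Lemma 3.2 and (6), for almost every $x$ the path has no ties and reaches a trap. This includes the case where the first step ends at a dominant $j$, because then $U(\{j\},j)=\mathcal A_j$. The core is thus minimal. By (4), the steps determine $q$ on $[0,\theta]$, and (2) determines it afterwards. This proves (i), and Lemma 2.2 gives (ii).

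Finally, let $M$ be minimal. Choose $j\in M\setminus\{l\}$, or $j=l$ if $M=\{l\}$. In both cases $(v_l)_j<0$, so the open set $\widehat{U(M,j)}$ is nonempty. ∎

**Proof of Lemma 3.2.** Let $x^0_i$, $i\ne l_0$, be independent exponentials of rate 1. It suffices to prove the assertion almost surely. Let $\mathcal G_k$ be the $\sigma$-field generated by the itinerary up to step $k$.

**Part 1: the weights.** Set $y^0_i=1$ for $i\ne l_0$, and $y^0_{l_0}=(|\mu|-\mu_{l_0})/(\lambda-\mu_{l_0})>1$. If $l_{k+1}=j$ is not dominant, change only the $j$th weight, to
$$y_j^{k+1}=\frac{1}{\lambda-\mu_j}\sum_{i\ne j}\mu_iy_i^k .$$
Then $\sum_i\mu_iy^k_i=\lambda y^k_{l_k}$ whenever $l_k$ is not dominant.

We claim that, given $\mathcal G_k$, the variables $x_i^k$, $i\ne l_k$, are independent exponentials of rates $y_i^k$. Assume this at step $k$, and write $l=l_k$. The minimum $\Delta$ in (3) is exponential of rate
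$$\sum_{i\ne l}\mu_iy^k_i=(\lambda-\mu_l)y^k_l,$$
and it is independent of the almost surely unique minimizer $j$. Given $j$, lack of memory shows that the variables $x^k_i-\mu_i\Delta$, $i\notin\{j,l\}$, are exponentials of rates $y_i^k$, independent of each other and of $\Delta$. The remaining coordinate $(\lambda-\mu_l)\Delta$ has rate $y_l^k$. This proves the claim and rules out ties.

Let $z^k=y^k/y^k_{l_k}$. Then
$$\sum_i\mu_iz^k_i=\lambda,\qquad \mathbb P(l_{k+1}=j\mid\mathcal G_k)=\frac{\mu_jz_j^k}{\lambda-\mu_{l_k}}\quad(j\ne l_k). \tag{7}$$
When $l_{k+1}=j$ is not dominant,
$$z_j^{k+1}=1,\qquad z_i^{k+1}=\frac{\lambda-\mu_j}{\lambda-\mu_jz^k_j}\,z_i^k\quad(i\ne j). \tag{8}$$
Let $\kappa$ be the minimum of $1-\mu_j/\lambda$ over non-dominant $j$. By induction, $0<z^k_i\le1$, the factor in (8) lies in $[\kappa,1]$, and the weights $y_i^k$ never decrease.

**Part 2: good steps.** Let $g$ be the smallest nonzero value of $|\mu(S)-\lambda|$ over $S\subset[n]$. Define
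$$\delta=\min\Big\{\frac\kappa2,\ \frac{g}{2|\mu|},\ \frac{\mu_{min}}{2|\mu|}\Big\},\qquad H_k=\{i:z_i^k\ge\delta\}.$$
By (7), $\lambda\le\mu(H_k)+g/2$. Hence $H_k$ is either sufficient or critical. Call $k$ *good* if $H_k$ is sufficient.

An infinite itinerary has infinitely many good steps. To see this, suppose that $H=H_k$ is critical. By (4), there is a first $m>k$ with $l_m\notin H$. The coordinates of $z$ outside $H$ do not increase between steps $k$ and $m-1$. Since $\mu(H)=\lambda$,
$$\sum_{i\in H}\mu_i(1-z_i^{m-1})=\sum_{i\notin H}\mu_iz_i^{m-1}\le\delta|\mu|\le\mu_{min}/2 .$$
Thus $z_i^{m-1}\ge1/2$ and $z_i^m\ge\kappa/2$ for $i\in H$. It follows that $H_m\supset H\cup\{l_m\}$, so $m$ is good.

**Part 3: capture.** Let $k$ be good, and choose a minimal $M\subset H_k$. Since $l_k$ is not dominant, $M\ne\{l_k\}$. By (7), $l_{k+1}\in M$ with conditional probability at least $\mu_{min}\delta/\lambda$.

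If $j=l_{k+1}\in M$ is dominant, then $M=\{j\}$ and $x^{k+1}\in U(M,j)$. Otherwise $z_i^{k+1}\ge\kappa\delta$ on $M$. Given $\mathcal G_{k+1}$, the variable $\min_{h\notin M}x^{k+1}_h/\mu_h$ is exponential and independent of $x^{k+1}(M)$. Therefore
$$\mathbb P\big(x^{k+1}\in U(M,j)\mid\mathcal G_{k+1}\big)=\prod_{i\in M\setminus\{j\}}\Big(1+\frac{\sum_{h\notin M}\mu_hz_h^{k+1}}{(\mu(M)-\lambda)z_i^{k+1}}\Big)^{-1}\ge\Big(1+\frac{\lambda}{g\kappa\delta}\Big)^{-n}.$$
By (5), an itinerary that starts in $U(M,j)$ stays in $M$. Hence there is a constant $p>0$ such that, at every good step $k$,
$$\mathbb P(\text{all terms of the itinerary after }l_k\text{ lie in }M\mid\mathcal G_k)\ge p. \tag{9}$$

**Part 4: conclusion.** Let $\Gamma$ be the event that the itinerary stops at a dominant server or eventually stays in a minimal set. By Lévy's zero-one law, $\mathbb P(\Gamma\mid\mathcal G_k)\to\mathbf 1_\Gamma$ almost surely. Off $\Gamma$, Part 2 and (9) give $\mathbb P(\Gamma\mid\mathcal G_k)\ge p$ infinitely often. Thus $\mathbb P(\Gamma)=1$.

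An itinerary that stops at a dominant server has reached a trap. Suppose instead that it is infinite and stays in a minimal $M$ from step $k$ on. By (4), $S_\infty=M$. The total in $M$ then vanishes after time $x^k(M)/(\mu(M)-\lambda)$, and no other queue empties earlier. So the inequalities defining $U(M,l_k)$ hold at least weakly. By Part 1, equality has probability zero. Hence $x^k\in U(M,l_k)$ almost surely. ∎

**Remark.** The second condition in (1) cannot be dropped. Let $n=2$, $\mu_1=\lambda<\mu_2$ and $l=2$. On the open set of backlogs for which server 1 empties first, the core is $\{1,2\}$, which is not minimal.

### 3.3 Optimality of the clearing time

Define
$$R=1+\frac{\lambda}{\mu_{min}}\Big[1-\frac{\lambda}{|\mu|-\mu_{min}}\Big]^+ .$$
Let $\mathcal K$ be the cone of backlogs with $T^*(x)=|x|/(|\mu|-\lambda)$. These are the backlogs that can be cleared without losing capacity. The cone contains a neighborhood of the balanced backlog $\mu$.

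**Theorem 3.3.** *Assume (1), and consider sequences that start from $(x,l)$.*

*(i) If $\lambda\ge|\mu|-\mu_{min}$, then $\tau^N/N\to T^*(x)$ in $L^1$ for every $(x,l)$.*

*(ii) If $\lambda<|\mu|-\mu_{min}$, then $T(x,l)>|x|/(|\mu|-\lambda)$ for almost every $x$. In particular, $T(x,l)>T^*(x)$ for almost every $x\in\mathcal K$.*

*(iii) For every $(x,l)$, $\limsup\mathbb E[\tau^N]/N\le R\,T^*(x)$. For some $(x,l)$ with $x\neq0$, $\tau^N/N\to R\,T^*(x)$ in $L^1$.*

*Proof.* (i) The only sufficient set is $[n]$. By Lemma 2.1, every fluid path has $T=\theta=|x|/(|\mu|-\lambda)$. This equals $T^*(x)$ because $|\mu|-\lambda\le\mu_{min}$. Apply Lemma 2.2.

(ii) Now $[n]$ is not minimal, so the core $S$ is a proper subset for almost every $x$. Since $\mu(S^c)<|\mu|-\lambda$, (2) gives
$$\frac{|x|}{|\mu|-\lambda}=\theta+\frac{|q(\theta)|}{|\mu|-\lambda}\le\theta+\frac{\mu(S^c)}{|\mu|-\lambda}\max_i\frac{q_i(\theta)}{\mu_i}<T .$$

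(iii) By Lemma 2.2, it is enough to bound $T$ for each fluid path. The case $x=0$ is trivial, so by scaling assume $T^*(x)=1$. Then $\theta\le1$. Choose $i$ with $T=\theta+q_i(\theta)/\mu_i$, and let $D=|\mu|-\mu_i-\lambda$. We have
$$q_i(\theta)\le\mu_i+(\lambda-\mu_i)\theta,\qquad q_i(\theta)\le|q(\theta)|\le(|\mu|-\lambda)(1-\theta).$$
Hence $\mu_i(T-1)\le\min\{\lambda\theta,\,D(1-\theta)\}$. If $D\le0$, then $T\le1$. Otherwise the minimum is at most $\lambda D/(\lambda+D)$, so
$$T\le1+\frac{\lambda}{\mu_i}\Big(1-\frac{\lambda}{|\mu|-\mu_i}\Big)\le R .$$

For sharpness, part (i) covers $R=1$. If $R>1$, let $l$ be a slowest server and put $\theta_0=1-\lambda/(|\mu|-\mu_l)$. Take $x_l=\mu_l$ and $x_i=\theta_0\mu_i$ for $i\ne l$. Then $|x|=|\mu|-\lambda$ and $T^*(x)=1$. All servers other than $l$ empty at time $\theta_0$, and they form a sufficient set. Thus every fluid path has $T=1+\lambda\theta_0/\mu_l=R$. ∎

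### 3.4 The exceptional backlogs

Let $E_l$ be the set of $x\in[0,\infty)^n$ such that some fluid path from $(x,l)$ has a non-minimal core. It is a cone, and it is null by Theorem 3.1. When $\lambda<|\mu|-\mu_{min}$, it contains every backlog that a fluid path clears without losing capacity. We measure its size by
$$V(\eta)=\mathrm{Leb}\{x\in[0,1]^n:\ \mathrm{dist}(x,E_l)\le\eta\},$$
using the $\ell^1$ distance.

**Theorem 3.4.** *Assume (1).*

*(i) Suppose that no set is critical, or that the servers are identical and $\lambda=2\mu_1$. Then $V(\eta)\le C\eta^\gamma$ for some $\gamma>0$.*

*(ii) Suppose that the servers are identical and $\lambda=r\mu_1$ for an integer $3\le r\le n-2$. Then $V(\eta)\ge c\,(\log(1/\eta))^{-n}$ for all small $\eta$.*

*Consequently, for identical servers with $1<\lambda/\mu_1<n-1$, the set $E_l\cap[0,1]^n$ has upper box dimension $n$ if and only if $\lambda/\mu_1$ is an integer greater than 2.*

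When the servers are identical, we rescale time in the fluid model so that $\mu_i=1$.

*Proof of (i).* We return to the setting of Lemma 3.2 and divide the itinerary into *attempts*. An attempt begins at a good step $k$ with a $\mathcal G_k$-measurable choice of a minimal $M\subset H_k$. It ends at the first $m>k$ with $l_m\notin M$, if there is one. The first attempt begins at step 0. When an attempt ends at a non-dominant server, the next one begins at that step.

We must check that these starting steps are good. This is automatic when no set is critical. For identical servers with $\lambda=2$, we have $\kappa=1/2$ and $\delta=1/(2n)$, and we let $M$ consist of $l_k$ and two other servers of largest weight. Step 0 is good because $z^0_i\ge1/(n-1)$. The members of $M$ remain the three heaviest during the attempt. By (7), two of them have $z_i^{m-1}\ge1/(n-1)$. These two and $l_m$ lie in $H_m$, so $m$ is good.

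For an attempt that begins at $k$, define
$$\Phi(\gamma)=\sum_\omega\mathbb P(\omega\mid\mathcal G_k)^{1-\gamma},$$
where $\omega=(l_{k+1},\ldots,l_m)$ ranges over the words with which the attempt can end. The following lemma is proved after the theorem.

**Lemma 3.5.** *Under the hypotheses of Theorem 3.4(i), there is $\gamma_0\in(0,1)$ such that $\Phi(\gamma_0)\le C$ for all attempts.*

By (9), $\Phi(0)\le1-p$. By Hölder's inequality, $\Phi(\gamma)\le(1-p)^{1-\gamma/\gamma_0}C^{\gamma/\gamma_0}$ for $0<\gamma<\gamma_0$. Fix $\gamma$ so small that this is at most $1-p/2$. Let $\mathcal W$ be the set of itineraries $(l_0,\ldots,l_k)$ for which $k=0$ or an attempt ends at $k$. Summing over the number of attempts gives
$$\sum_{\omega\in\mathcal W}\mathbb P(\omega)^{1-\gamma}\le\sum_{h\ge0}(1-p/2)^h<\infty. \tag{10}$$

To each $\omega=(l_0,\ldots,l_k)\in\mathcal W$ we attach at most $n$ *pieces* of $\mathcal A_{l_0}$.

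* If $l_k$ is dominant, the piece is the set of $x^0$ with itinerary $\omega$.
* Otherwise, let $M$ be the set chosen at step $k$. For each $j\in M\setminus\{l_k\}$, take the set of $x^0$ whose itinerary begins with $(\omega,j)$ and for which $x^{k+1}\in U(M,j)$.

Each piece is defined by finitely many strict linear inequalities, has probability at most $\mathbb P(\omega)$, and leads to a minimal core. Almost surely only finitely many attempts end. By Part 4 of the proof of Lemma 3.2, the pieces therefore cover almost all of $\mathcal A_{l_0}$. For a dominant $l_0$, take $\mathcal A_{l_0}$ itself as the only piece.

As $l_0$ and the piece $U$ vary, the sets $\widehat U$ of (6) cover almost all of $(0,\infty)^n$. They are open, convex and disjoint from $E_l$. A first step from the unit cube has bounded duration and ends in $\{|x'|\le n\}$, where the exponential density is at least $e^{-n}$. Thus $\mathrm{Leb}(\widehat U\cap[0,1]^n)\le C\,\mathbb P(U)$.

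If $x\in\widehat U$ is within $\eta$ of $E_l$, then by convexity one of the points $x\pm2\eta e_i$ lies outside $\widehat U$. Every line meets $\widehat U$ in an interval, so the set of such $x$ in the cube has measure at most $4n\eta$. Hence
$$V(\eta)\le\sum_U\min\{C\,\mathbb P(U),\,4n\eta\}\le C\eta^\gamma\sum_U\mathbb P(U)^{1-\gamma},$$
and the last sum is finite by (10). ∎

*Proof of (ii).* The idea is that a critical set of three or more servers can hold the arrivals for $k$ steps on a set of backlogs that is only polynomially small in $k$. Meanwhile, it amplifies perturbations exponentially.

Choose $H\subset[n]\setminus\{l\}$ with $r$ elements, and $J\supset H\cup\{l\}$ with $r+2$ elements. Fix $l_0\in H$. Consider the $(r-1)^k$ words $\omega=(l_0,\ldots,l_k)$ in $H$ whose adjacent letters differ.

**Part 1: inverse steps.** Let $B_jx=x-x_jv_j/(r-1)$. This map sets coordinate $j$ to zero and adds $x_j/(r-1)$ to every other coordinate. For $i\ne j$, it maps $\mathcal A_i$ injectively into $\mathcal A_j$ with Jacobian $1/(r-1)$, and the step from $(B_jx,j)$ leads to $(x,i)$. Thus $B_\omega=B_{l_0}\cdots B_{l_{k-1}}$ maps $\mathcal A_{l_k}$, with Jacobian $(r-1)^{-k}$, to states whose itinerary begins with $\omega$.

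The map $B_\omega$ fixes vectors supported outside $H$. For $\zeta$ supported on $H$,
$$B_\omega\zeta=P_\omega\zeta+\sigma_\omega(\zeta)\mathbf 1_{H^c},\qquad|\sigma_\omega(\zeta)|\le k|\zeta|, \tag{11}$$
where $\sigma_\omega$ is linear and $P_\omega$ is a product of column-stochastic matrices on $H$. The matrix for the letter $j$ moves a particle at $j$ to a uniformly chosen other site of $H$, and leaves a particle elsewhere in place.

Suppose that $r$ consecutive letters form a permutation of $H$. Under these letters, two particles at different sites meet with probability at least $1/(r-1)$, since the first to move may land on the other. Such a block therefore contracts the $\ell^1$ norm of zero-sum vectors by the factor $1-1/(r-1)$.

In a uniformly chosen word, each successive block of $r$ letters after $l_0$ is a permutation with conditional probability at least $(r-1)^{-r}$. By the law of large numbers, for large $k$ at least half of the words satisfy
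$$|P_\omega\zeta|\le e^{-ck}|\zeta|\quad\text{for all zero-sum }\zeta\text{ supported on }H. \tag{12}$$

**Part 2: nearby exceptional points.** Fix a word satisfying (12), and let $j=l_k$. Since $r\ge3$, there are distinct $h,h'\in H\setminus\{j\}$. Order them so that $\sigma:=\sigma_\omega(e_h-e_{h'})\ge0$. Define
$$\zeta=e_h-e_{h'}-\sigma\mathbf 1_{H^c},\qquad\varphi(x)=x_h-x(J\setminus\{h\}).$$
Then $\varphi(\zeta)=2+2\sigma$, and $|B_\omega\zeta|\le2e^{-ck}$ by (11) and (12).

Define $x^*\in\mathcal A_j$ by $x^*_h=2r$, $x_i^*=2$ for $i\in J\setminus\{j,h\}$, and $x^*_i=4r$ for $i\notin J$. Then $\varphi(x^*)=0$. For $x\in\mathcal A_j$ with $|x-x^*|<1/4$, let
$$\tilde x=x-\frac{\varphi(x)}{2+2\sigma}\,\zeta .$$
Each coordinate moves by at most $1/8$, and coordinate $j$ does not move. So $\tilde x\in\mathcal A_j$, $\varphi(\tilde x)=0$, and $\tilde x_i>\tilde x_h$ for $i\notin J$. By (5) with $M=J\setminus\{h\}$, the core from $(\tilde x,j)$ is $J$, which is not minimal.

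Since $l\notin H$, the $l$th coordinates of $B_\omega x$ and $B_\omega\tilde x$ exceed 1. For $0<t<1/r$, the points $B_\omega x-tv_l$ and $B_\omega\tilde x-tv_l$ therefore lie in $(0,\infty)^n$. The second belongs to $E_l$, and the distance between them is at most $e^{-ck}$.

**Part 3: volume.** For each word satisfying (12), the points $B_\omega x-tv_l$ constructed in Part 2 fill a set of measure at least $c(r-1)^{-k}$. Different words give disjoint sets, since their itineraries differ. By (11), all these sets lie in $[0,Ck]^n$. Thus a subset of $[0,Ck]^n$ of measure at least $c$ is within $e^{-ck}$ of $E_l$. As $E_l$ is a cone, rescaling gives $V(e^{-ck})\ge c\,k^{-n}$. Taking $k$ of order $\log(1/\eta)$ completes the proof. ∎

**Proof of Lemma 3.5.**

**Case 1: no set is critical.** If $M=[n]$, the attempt cannot end. If $M$ is a singleton, all words have length one. Assume neither, so that $M$ contains no dominant server.

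Let $o_m=\sum_{i\notin M}\mu_iz_i^m$. While the attempt runs, the weights outside $M$ are fixed and those in $M$ do not decrease. So $z_j^m\ge(\delta/\lambda)\,o_m$ for $j\in M$. The set $M\setminus\{j\}$ is neither sufficient nor critical, so (7) gives $\mu_jz_j^m+o_m\ge g$. Together these yield $z_j^m\ge c$ for all $j\in M$.

Also by (7),
$$\sum_{j\in M}\mu_j(1-z_j^m)=\mu(M)-\lambda+o_m\ge g .$$
Thus some $j\in M\setminus\{l_m\}$ has $\mu_j(1-z^m_j)\ge g/n$. It is selected next with probability at least $c$, and by (8) this multiplies $o_m$ by at most $1-g/(n\lambda)$. No selection within $M$ increases $o_m$. Hence there is a constant $\rho<1$ such that
$$\mathbb E[o_{k+h}\,\mathbf 1\{\text{the attempt has not ended by step }k+h\}\mid\mathcal G_k]\le\lambda\rho^h .$$

By (7), an attempt running at step $m$ ends at the next step with probability at most $o_m/(\kappa\lambda)$. The words of length $h+1$ therefore have total probability at most $\rho^h/\kappa$. There are at most $n^{h+1}$ of them, so Hölder's inequality gives
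$$\Phi(\gamma_0)\le\sum_{h\ge0}n^{(h+1)\gamma_0}(\rho^h/\kappa)^{1-\gamma_0}.$$
This is finite for small $\gamma_0$.

**Case 2: $\mu_i=1$ and $\lambda=2$.** Normalize the weights so that $y^k_{l_k}=1$. During the attempt, let $(\alpha,\beta)$ be the weights of the two members of $M$ other than the current server. Initially they lie in $[\delta,1]$. The weight $Y$ of the current server is the sum of all other weights, so $Y\ge\alpha+\beta$.

With probability $\alpha/Y$ the pair becomes $(Y,\beta)$, and with probability $\beta/Y$ it becomes $(\alpha,Y)$. In each case the probability is the old product of the pair divided by the new one. A word within $M$ that leads to $(\alpha,\beta)$ thus has probability at most $1/(\alpha\beta)$. A given server outside $M$ is selected next with probability at most $1/(\alpha+\beta)$.

Label each word within $M$ by the integer pair obtained from $(1,1)$ through the corresponding moves $(\nu_1,\nu_2)\mapsto(\nu_1+\nu_2,\nu_2)$ and $(\nu_1,\nu_2)\mapsto(\nu_1,\nu_1+\nu_2)$. Euclid's algorithm recovers the word from its label. By induction, $\alpha\ge\delta\nu_1$ and $\beta\ge\delta\nu_2$. Since $\nu_1+\nu_2\ge\sqrt{\nu_1\nu_2}$,
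$$\Phi(1/4)\le n\sum_{\nu_1,\nu_2\ge1}\big(\delta^3\nu_1\nu_2(\nu_1+\nu_2)\big)^{-3/4}\le C\sum_{\nu_1,\nu_2\ge1}(\nu_1\nu_2)^{-9/8}<\infty.\qquad∎$$

## 4 Examples

### 4.1 Four identical servers at half load

Consider the move that subtracts the two smaller coordinates of $u\in[0,\infty)^3$ from the largest one. Let $\mathcal R$ be the set of $u$ for which this move can be repeated forever without producing a negative coordinate. It is the cone over the Rauzy gasket. The change of variables below is the known one between this move and the fully subtractive algorithm [9].

**Proposition 4.1.** *Let $n=4$, with identical servers and $\lambda=2\mu_1$. Let $l=4$ and $x_4=0$, and put $u_i=|x|/2-x_i$ for $i\le3$. Then $\tau^N/N\to|x|/(|\mu|-\lambda)$ in probability if and only if $u\in\mathcal R$, and this holds if and only if $x\in E_4$.*

*Proof.* Take $\mu_1=1$ in the fluid model. The only non-minimal sufficient set is $[4]$. As in the proof of Theorem 3.3(ii), a fluid path has $T=|x|/2$ exactly when its core is $[4]$. By Lemma 2.2, it suffices to show, for each fluid path, that this occurs exactly when $u\in\mathcal R$.

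If some $u_i<0$, then $T\ge x_i>|x|/2$. Assume $u\ge0$, and note that $x_1=u_2+u_3$, with similar formulas for $x_2,x_3$.

Suppose first that one of these coordinates vanishes, say $x_1$. Then $u=(u_1,0,0)\in\mathcal R$ and $x_2=x_3=|x|/2$. No three queues can be empty before time $|x|/2$, so the core is $[4]$.

Otherwise, say $x_1$ is smallest, so that $u_1$ is largest. After time $x_1$, server 1 is empty and servers $4,2,3$ hold $(x_1,x_2-x_1,x_3-x_1)$. The corresponding vector $u$ is $(u_1-u_2-u_3,u_2,u_3)$. Restart the path and repeat.

If $u\notin\mathcal R$, a negative coordinate eventually appears, and the core is not $[4]$. If $u\in\mathcal R$, either the first case is reached or the itinerary is infinite. In the latter case three queues are empty at $\theta$, by (4). By continuity, no queue then holds more than half of the total, so the fourth is empty too. ∎

### 4.2 Larger systems

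For identical servers with $r=\lambda/\mu_1\le n-1$, we have $R=1+r(n-1-r)/(n-1)$. This expression peaks at $r=(n-1)/2$, where it equals $(n+3)/4$.

The simulations in [2] use 100 servers, with fast servers ten times as fast as slow ones. Theorem 3.3 gives the following values.

| slow : fast | optimal for every backlog from load | $R$ at 50% load | $R$ at 99% load |
|---|---|---|---|
| 10 : 90 | 909/910 | 228.2 | 9.0 |
| 50 : 50 | 549/550 | 138.2 | 5.5 |
| 90 : 10 | 189/190 | 48.2 | 1.9 |

These are worst-case transient ratios, so they do not contradict the good steady-state performance reported in [2].

**Remark.** Theorem 3.4 does not determine the Hausdorff dimension of $E_l$ in case (ii), and it does not cover unequal rates that admit a critical set. Theorems 3.1 and 3.3 apply in both situations.

## 5 Appendix

**Proof of Lemma 2.1.** Let $Z(t)$ be the set of empty queues. At almost every $t>0$ the path is differentiable, and then $q_i'(t)=0$ for $i\in Z(t)$. If $w'(t)\ne0$, then (F2) forces $b_i'(t)=0$ for every nonempty queue. Summing the derivative of (F1) over $Z(t)$ gives $\mu(Z(t))=\lambda+|w'(t)|$, so $Z(t)$ is sufficient. Hence $w=0$ up to time $\theta$. This gives the first line of (2), and with it $\theta<\infty$.

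Let $S$ be the core. Its total vanishes at $\theta$ and $\mu(S)>\lambda$, so $w$ is not constant on any interval $[\theta,t]$ with $t>\theta$. By (F2), a queue $i\notin S$ receives nothing from $\theta$ until it empties, at time $t_i=\theta+q_i(\theta)/\mu_i$.

Put $t_i=\theta$ for $i\in S$, and let $f(t)=\sum_{i:t_i\le t}q_i(t)$ for $t\geq\theta$. This function is Lipschitz, and $f(\theta)=0$. At almost every $t$, either $w'(t)=0$ and $f'(t)\le\lambda-\mu(S)<0$, or no nonempty queue receives fluid and $f'(t)\le0$. So $f\equiv0$, which proves the second line of (2). ∎

**Proof of Lemma 2.2.** The argument follows the standard fluid limit method [15].

(i) The increments of the cumulative routed work and of the cumulative unused capacity are bounded by those of the partial sums of $a$ and $s_i$. By the strong law of large numbers and the Arzelà–Ascoli theorem, the scaled processes almost surely have Lipschitz subsequential limits $(q,b,w)$. These satisfy (F1), since server $i$ loses capacity in slot $m$ only if $Q^N_i(m)=0$.

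Assume the hypotheses of (F2). For large $N$ in the subsequence, $Q^N_i>0$ on $[\lfloor Nt_1\rfloor,\lfloor Nt_2\rfloor]$, and server $i$ receives a job in some slot $m_1\in(\lfloor Nt\rfloor,\lfloor Nt_2\rfloor]$. Under both policies, a server with $Q_i(m-1)>0$ can receive jobs in slot $m$, or equal $LI(m)$, only if $I(m-1)=\emptyset$ and $LI(m-1)=i$.

Backward induction from $m_1$ gives $I(m)=\emptyset$ and $LI(m)=i$ for $\lfloor Nt_1\rfloor\le m<m_1$. So in the slots of $(\lfloor Nt_1\rfloor,\lfloor Nt\rfloor]$, all jobs go to $i$ and no capacity is lost. If $t_1=0$, then $i=LI^N(0)=l$. This proves (F2).

(ii) We first bound the expected clearing time linearly. Fix an integer $L\ge1/\min\{|\mu|-\lambda,\mu_{min}\}$. By (2), every fluid path has $T\le L|x|$. We claim that there is $m_0\geq1$ such that
$$\mathbb E|Q(Lm)|\le m/2\quad\text{whenever }|Q(0)|=m>m_0 .$$
Otherwise, take a sequence of counterexamples with $m\to\infty$, with $Q(0)/m$ convergent and with $LI(0)$ fixed. By (i), $|Q(Lm)|/m\to0$ almost surely. These variables are dominated by the uniformly integrable family $1+m^{-1}\sum_{t\le Lm}a(t)$, so their means tend to zero, a contradiction.

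We now use a state-dependent drift argument [16]. From a state with $|Q|=m$, sample the chain after $Lm$ slots if $m>m_0$, and after $m_0$ slots if $1\le m\le m_0$. In the second case the system is then empty with probability at least $p_0=\mathbb P(a(1)=0)^{m_0}$. Let
$$\mathcal L=2L|Q|+K\,\mathbf 1\{Q\ne0\},\qquad K=(2L\lambda+1)m_0/p_0 .$$
In both cases, the expected change of $\mathcal L$ is at most minus the length of the sampling interval. Summing until the sampled chain is empty shows that the expected clearing time is at most $2L|Q(0)|+K$.

By the Markov property,
$$\mathbb E[\tau^N]\le Nt_0+2L\,\mathbb E|Q^N(\lfloor Nt_0\rfloor)|+K .$$
If all fluid paths have $T\le t_0$, the middle term is $o(N)$, by (i) and uniform integrability. If all have $T=t_0$, then (i) also gives $\liminf\tau^N/N\ge t_0$ almost surely, so $\mathbb E[t_0-\tau^N/N]^+\to0$. Together with the bound on the mean, this proves convergence in $L^1$. ∎
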